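# Efficient Estimation of General Treatment Models by Truncated Balancing Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient estimation of treatment effects under unconfoundedness usually rests on a bound for the product of two nuisance errors. Wu, Wang, Huang and Zhang (2025) prove efficiency for general treatment models under such a condition. Higher-order methods need only that the dimension-adjusted smoothness indices of the two nuisance functions sum to more than 1/2. We show that this sum rule is not the limit when smoothness varies across coordinates. We construct outcome-free weights from a truncated balancing equation, and prove that they give an efficient estimator under an explicit condition on the two nuisance functions and the covariate density. The condition is strictly weaker than the sum rule unless the two smoothness vectors are proportional, and it can hold when both nuisance functions have arbitrarily slow polynomial minimax rates. It covers non-smooth losses and discrete, continuous and mixed treatments. A lower bound shows that the condition is also necessary, boundary included, in four families of models. In two of them it determines exactly how smooth the covariate density must be.

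## 1 Introduction

In an observational study with unconfounded treatment assignment, causal parameters are identified by reweighting. The general treatment model of Ai et al. (2021) handles average, quantile and other effects in this way, for any type of treatment. Two nuisance functions govern the problem: the stabilized weight $\pi_0$ and the conditional mean $\mu_0$ of the score. Suppose that $\mu_0$ has $a_j$ derivatives in coordinate $j$ of the treatment and covariates, and that $\pi_0$ has $b_j$. Put $\bar a=(\sum_j1/a_j)^{-1}$ and $\bar b=(\sum_j1/b_j)^{-1}$. The minimax rates for functions of this smoothness are $N^{-\bar a/(2\bar a+1)}$ and $N^{-\bar b/(2\bar b+1)}$ (see Hoffmann and Lepski, 2002).

Building on double machine learning (Chernozhukov et al., 2018; Kallus et al., 2024), Wu et al. (2025) calibrate a neural network estimate of $\pi_0$. Their Theorem 1 shows that the resulting estimator is efficient when, among other conditions, the product of the two estimation errors is $o_P(N^{-1/2})$. Even at the minimax rates, this requires $\bar a\bar b\ge1/4$.

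Less smoothness is needed by higher-order influence functions (Robins et al., 2008; Liu et al., 2017) and by double cross-fitting (Newey and Robins, 2018; McClean et al., 2024). For average effects and related functionals over isotropic classes, this literature reaches the condition $\bar a+\bar b>1/2$, and Robins et al. (2009) give the matching lower bound. Zhang, Liu and Zhang (2026) extend higher-order estimators to general treatment models and nearly reach the same condition for quantile effects. Bonvini and Kennedy (2022) separate smoothness in the treatment from smoothness in the covariates when estimating a dose-response curve at a point. Gu et al. (2026) sharpen the product bound for black-box learners.

These analyses control the bias through the sizes of the nuisance errors. The bias is an inner product, however, and two large errors are nearly orthogonal if they oscillate in different directions. This is hard to exploit because the inner product involves the unknown design density, whose own oscillations can couple the two errors.

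This paper proposes truncated balancing weighting (TBW) to address this. Theorem 1 gives the conclusion of Wu et al. (2025, Theorem 1) whenever an explicit index $\kappa^*$ is below 2. We always have $\kappa^*\le1/(\bar a+\bar b)$, with strict inequality unless the smoothness vectors are proportional. For a continuous treatment and $d$ covariates, it suffices that $\mu_0$ has more than $1/2$ derivative in the treatment and that $\pi_0$ has more than $d/2$ derivatives in the covariates. Both $\bar a$ and $\bar b$ may then be arbitrarily small.

The second result is a lower bound, which makes $\kappa^*<2$ necessary and sufficient in the four families of Corollary 1. Outside them our bounds need not agree. Unlike the theorem of Wu et al. (2025), ours is specific to smoothness classes and needs mild regularity of the design densities. The estimator is a theoretical construction, and we make no claim about small samples.

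Several ingredients are borrowed. The calibration and cross-fitting follow Wu et al. (2025). Unbiased estimation of Taylor terms, with high-frequency blocks discarded, goes back to Kerkyacharian and Picard (1996) and Robins et al. (2008). Splitting a product into frequency blocks is the idea behind paraproducts (Bony, 1981), and our bias calculation uses the mixed differences of Smolyak (1963). The lower bound extends the mixture method of Robins et al. (2009). The new step is a single truncated triple product under which the balancing equation keeps a negligible bias.

Section 2 sets up the problem and Section 3 defines the estimator. Section 4 gives the large sample results, and Section 5 treats inference. Proofs are in the Appendix.

**Notation.** For non-negative vectors, $|\mathbf u|=\sum_ju_j$. The operations $\wedge$ (minimum), $\vee$ (maximum), $\le$ and $s/\mathbf a$ act coordinatewise, with $s/\infty=0$. A vector of ones is denoted by $\mathbf 1$. We write $Pf=\int f\,dP$, with any estimated function held fixed, and $\|f\|_{P,2}^2=P\|f\|^2$. Constants $C$ do not depend on $N$.

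## 2 Settings and Objective

We observe $N$ independent copies of $(Y,T,X)$, where $Y=Y^*(T)$ and $X\in[0,1]^d$. The treatment space $\mathcal T$ is $[0,1]$, a finite set, or the disjoint union of the two. Write $Z=(T,X)$, with coordinates $0,\dots,d$. Unmarked integrals, densities and $\|\cdot\|_2$ refer to Lebesgue measure, with counting measure on the atoms of $\mathcal T$, normalized to total mass one.

Given a loss $L$ and a dose-response model $g$, the parameter $\beta^*\in\mathbb R^p$ minimizes $\int\mathbb E\,L(Y^*(t),g(t;\beta))\,dF_T(t)$.

**Assumption 1.** $Y^*(t)\perp T\mid X$ for every $t\in\mathcal T$.

Let $Q=F_T\otimes F_X$ and $\pi_0=f_Tf_X/f_Z$. With $L'$ the derivative of $L$ in its second argument, define

$$h(Y,T;\beta)=L'(Y,g(T;\beta))\,\partial_\beta g(T;\beta),\qquad \mu_0(z;\beta)=\mathbb E[h(Y,T;\beta)\mid Z=z].$$

We omit the argument $\beta$ when it equals $\beta^*$. Under Assumption 1, $\beta^*$ is a zero of $\Psi(\beta)=P\{\pi_0h(\cdot;\beta)\}$. The objective is an estimator satisfying

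$$\widehat\beta-\beta^*=-\frac1N\sum_{i=1}^N\Sigma_0^{-1}\psi(Y_i,Z_i)+o_P(N^{-1/2}),\tag{2.1}$$

where $\Sigma_0=\partial\Psi(\beta^*)/\partial\beta^\top$ and

$$\psi=\pi_0(h-\mu_0)+\int\mu_0(T,x)\,dF_X(x)+\int\mu_0(t,X)\,dF_T(t).$$

Here $-\Sigma_0^{-1}\psi$ is the efficient influence function (Ai et al., 2021, Theorem 1; Wu et al., 2025).

### 2.1 Problem

The weight $\pi_0$ is characterized by the balancing equation

$$P(\pi_0\xi)=Q\xi\quad\text{for all bounded }\xi.\tag{2.2}$$

Calibrating an initial estimate $\widehat\pi$ on finitely many instruments leaves the remainder

$$P\{(\widehat\pi-\pi_0)(\mu_0-\bar\mu)\},\tag{2.3}$$

where $\bar\mu$ is the $L_2(P)$ projection of $\mu_0$ on the instruments. The Cauchy–Schwarz inequality turns (2.3) into the product condition of Wu et al. (2025). We instead construct $\widehat\pi$ so that (2.3) is small even when both factors converge slowly.

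## 3 Estimation Method

### 3.1 A Truncated Product

Fix a large integer $J$, and set

$$B=\lfloor N^{1/J}\rfloor,\qquad R=J^2,\qquad \delta=N^{-1/R}.$$

For a level $l\in\{1,\dots,R\}$, divide $[0,1]$ into $B^l$ equal cells. An atom of $\mathcal T$ is a cell at every level. Let $\Pi_{j,l}$ be the orthogonal projection, acting in coordinate $j$, on piecewise polynomials of degree at most $D_l=(R+2)^l$ on these cells. Set $\Pi_{j,0}=0$. For $\mathbf k\in\{1,\dots,R\}^{d+1}$, put

$$\Pi_{\mathbf k}=\prod_j\Pi_{j,k_j},\qquad \Delta_{\mathbf k}=\prod_j(\Pi_{j,k_j}-\Pi_{j,k_j-1}).$$

Let $\mathcal V_{\mathbf k}$ be the range of $\Pi_{\mathbf k}$. We write $\Pi$ and $\mathcal V$ when $\mathbf k=R\mathbf 1$, and call the cells of level $\mathbf 1$ *coarse*.

For three vectors, define

$$\chi(\mathbf k,\mathbf l,\mathbf m)=|\mathbf k|+|\mathbf l|+|\mathbf m|-|\mathbf k\vee\mathbf l\vee\mathbf m|=|\mathbf k\wedge\mathbf m|+|\mathbf l\wedge(\mathbf k\vee\mathbf m)|.\tag{3.1}$$

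Each coordinate contributes its two smallest entries, so $\chi$ is symmetric and non-decreasing. Call a triple of levels *admissible* if

$$|\mathbf k\wedge\mathbf l|,\ |\mathbf k\wedge\mathbf m|,\ |\mathbf l\wedge\mathbf m|\le J-1\qquad\text{and}\qquad\chi(\mathbf k,\mathbf l,\mathbf m)\le2(J-1).$$

For $F_1,F_2,F_3\in\mathcal V$, the truncated products are

$$[F_1,F_2,F_3]=\Pi\sum_{\text{admissible}}(\Delta_{\mathbf k}F_1)(\Delta_{\mathbf l}F_2)(\Delta_{\mathbf m}F_3),\qquad F_1\star F_2=[F_1,F_2,1].$$

The bracket is symmetric, $\star$ keeps exactly the pairs with $|\mathbf k\wedge\mathbf l|\le J-1$, and $F\star1=F$. Lemma 1 shows that the retained blocks can be estimated with variance of order $1/N$.

### 3.2 Initial Estimation by Truncated Balancing

Split a training sample into parts $A_0,\dots,A_R$ of nearly equal size. From $A_0$, compute histograms $\widehat f_Z,\widehat f_X,\widehat f_T$ on the coarse cells. If a cell is empty, set $\widehat\pi=1$. Otherwise define

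$$q_Z=\frac{f_Z}{\widehat f_Z},\qquad q_X=\frac{f_X}{\widehat f_X},\qquad q_T=\frac{f_T}{\widehat f_T},\qquad r=\frac{\widehat f_T\widehat f_X}{\widehat f_Z\,\pi_0}.$$

Then $q_Z=rq_Xq_T$, and (2.2) says that $W=1/r$ solves $\int W\xi rq_Xq_T=\int\xi q_Xq_T$.

We truncate the products in both relations. For any $\mathbf q=(q_Z,q_X,q_T)\in\mathcal V^3$ near $\mathbf 1$, define linear operators $\mathcal A_0,\mathcal A$ on $\mathcal V$ and a function $\tilde r$ by

$$\mathcal A_0\xi=(\xi\star q_X)\star q_T,\qquad \tilde r=\mathcal A_0^{-1}q_Z,\qquad \mathcal A\xi=[\xi,\tilde r,q_X]\star q_T.$$

Let $W(\mathbf q)\in\mathcal V$ solve the *truncated balancing equation*

$$\int W(\mathbf q)\,\mathcal A\xi=\int\mathcal A_0\xi\qquad\text{for all }\xi\in\mathcal V.\tag{3.2}$$

Both operators equal the identity at $\mathbf q=\mathbf 1$. Hence $W$ is a known analytic map near $\mathbf 1$, and $W(\mathbf 1)=1$.

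For $i=1,\dots,R$, define $\widehat{\mathbf q}_i\in\mathcal V^3$ by requiring that the integrals of its three components against any $\phi\in\mathcal V$ equal the averages over $A_i$ of

$$\frac{\phi(Z)}{\widehat f_Z(Z)},\qquad\frac{\int\phi(t,X)\,dt}{\widehat f_X(X)},\qquad\frac{\int\phi(T,x)\,dx}{\widehat f_T(T)}.$$

With $W^{(i)}$ the $i$-th derivative of $W$ at $\mathbf 1$, the initial weight is

$$\widehat\pi=\frac{\widehat f_T\widehat f_X}{\widehat f_Z}\,\widehat W,\qquad\widehat W=1+\sum_{i=1}^R\frac1{i!}W^{(i)}(\widehat{\mathbf q}_1-\mathbf 1,\dots,\widehat{\mathbf q}_i-\mathbf 1).\tag{3.3}$$

### 3.3 Full TBW Algorithm

Partition the sample into a fixed number $K\ge2$ of folds $I_1,\dots,I_K$ of size $n=N/K$. For the fold under consideration, let $P_n$ be its empirical measure and let

$$Q_nf=\frac1{n(n-1)}\sum_{i\ne i'\in I_k}f(T_i,X_{i'}).$$

Let $\xi$ be the vector of indicators of the coarse cells.

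**Algorithm 1.**

1. For $k=1,\dots,K$:
   - (a) Compute $\widehat\pi$ by (3.3) from the observations outside $I_k$.
   - (b) Set $\widehat w=\widehat\pi+\widehat\lambda^\top\xi$, where $\widehat\lambda=(P_n\xi\xi^\top)^{-1}\{Q_n\xi-P_n(\widehat\pi\xi)\}$. Thus $P_n(\widehat w\xi)=Q_n\xi$.
   - (c) Let $\widehat\beta^{(k)}$ minimize the norm of $\widehat\Psi(\beta)=P_n\{\widehat wh(\cdot;\beta)\}$ over the parameter space $\Theta$, up to $o_P(N^{-1/2})$.
2. Return $\widehat\beta_{\rm TBW}=K^{-1}\sum_k\widehat\beta^{(k)}$.

**Remark 1.** The weights use no outcomes, so the same weights serve every loss and every dose-response model. No estimate of $\mu_0$ or $\partial_\beta\mu_0$ is needed, nor an initial estimate of $\beta^*$. The weights may be negative, which is why step (c) uses the estimating equation.

## 4 Large Sample Properties

### 4.1 Convergence of the Initial Weights

We write $f\in C^{\mathbf a}(M)$ if, for each continuous coordinate $j$, the function $z_j\mapsto f(z)$ has Hölder norm of order $a_j$ at most $M$, whatever the other coordinates. The norm includes the supremum norm, and no mixed derivatives are required.

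**Assumption 2.** For positive finite indices and some $M>1$:

- (a) the components of $\mu_0(\cdot;\beta^*)$ lie in $C^{\mathbf a}(M)$, $\pi_0\in C^{\mathbf b}(M)$, and $f_X\in C^{\mathbf c}(M)$;
- (b) $\pi_0$, $f_X$ and $f_T$ take values in $[1/M,M]$, and $f_T$ is $M$-Lipschitz on the continuous part of $\mathcal T$.

The indices $c_j$ may be arbitrarily small. By convention $c_0=\infty$, and $a_0=b_0=\infty$ when $\mathcal T$ is finite. Define

$$\kappa(\mathbf u,\mathbf v,\mathbf w)=\min\Big\{|\mathbf u\wedge(\mathbf v\vee\mathbf w)|,\ \ |\mathbf v\wedge(\mathbf u\vee\mathbf w)|,\ \ \max\big(|\mathbf u\wedge\mathbf v|,\tfrac12\chi(\mathbf u,\mathbf v,\mathbf w)\big)\Big\},$$

$$\kappa^*=\max\big\{\kappa(s_1/\mathbf a,\,s_2/\mathbf b,\,s_3/\mathbf c):\ s_i\ge0,\ s_1+s_2+s_3=1\big\}.\tag{4.1}$$

The vectors in (4.1) describe grids. For example, $N^{s_1/a_j}$ cells in each coordinate $j$ approximate $\mu_0$ to within order $N^{-s_1}$.

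Throughout, $J$ is any fixed integer such that $J>3(d+1)$, all finite indices lie in $[2/J,J]$, and

$$\kappa^*(J/2+4)+d+1\le J-d-2.\tag{4.2}$$

If $\kappa^*<2$, every sufficiently large $J$ qualifies. The estimator does not otherwise depend on the indices.

**Proposition 1.** *Suppose Assumption 2 holds and $\kappa^*<2$. Then $\|\widehat\pi-\pi_0\|_{P,2}=O_P(\delta)$. If $f=f_N$ is non-random and its restrictions to the coarse cells are uniformly bounded in $C^{\mathbf a}$, then*

$$P\{(\widehat\pi-\pi_0)f\}=O_P\big\{N^{-1/2}(\|f\|_\infty+N^{-1/J})\big\}.$$

*Both bounds are uniform over the laws satisfying Assumption 2.*

### 4.2 Asymptotic Distribution of $\widehat\beta_{\rm TBW}$

**Assumption 3.**

- (a) $\Theta$ is compact and contains $\beta^*$ in its interior. We have $\Psi(\beta^*)=0$ and $\inf_{\|\beta-\beta^*\|>\epsilon}\|\Psi(\beta)\|>0$ for every $\epsilon>0$. The derivative $\Sigma_0$ exists and is nonsingular.
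- (b) The envelope $H=\sup_\Theta\|h(\cdot;\beta)\|$ satisfies $\mathbb E[H^2\mid Z]\le M$. The components of $\{h(\cdot;\beta):\beta\in\Theta\}$ form suitably measurable classes of VC type. That is, their $L_2(\nu)$ covering numbers at radius $\epsilon\|H\|_{\nu,2}$ are at most $(C/\epsilon)^C$, for all $\epsilon\le1$ and all finitely discrete $\nu$.
- (c) The map $\beta\mapsto h(\cdot;\beta)$ is $L_2(P)$-continuous at $\beta^*$. Near $\beta^*$, $\|\mu_0(z;\beta)-\mu_0(z)\|\le\dot\mu(z)\|\beta-\beta^*\|$ with $P\dot\mu^2<\infty$.

Apart from the conditional moment bound, these conditions follow from those of Wu et al. (2025). That bound is automatic when $h$ is bounded, as for quantile effects.

The next proposition is a version of their calibration argument that stops before the Cauchy–Schwarz step. It allows any initial weight and instruments computed outside the fold.

**Proposition 2.** *Suppose Assumptions 1 and 3 hold and $\pi_0\le M$. Suppose that*

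$$\sup_z\xi(z)^\top(P\xi\xi^\top)^{-1}\xi(z)=o_P(N^{1/3}),\qquad\|\bar\mu\|_\infty=O_P(1),\qquad\|\widehat\pi-\pi_0\|_{P,2}+\|\bar\mu-\mu_0\|_{P,2}=o_P(1),$$

*and that (2.3) is $o_P(N^{-1/2})$. Then $\widehat\beta^{(k)}-\beta^*=-\Sigma_0^{-1}P_n\psi+o_P(N^{-1/2})$.*

**Theorem 1.** *Suppose Assumptions 1–3 hold and $\kappa^*<2$. Then $\widehat\beta_{\rm TBW}$ satisfies (2.1), and*

$$\sqrt N(\widehat\beta_{\rm TBW}-\beta^*)\overset d\to N(0,V_{\rm eff}),\qquad V_{\rm eff}=\Sigma_0^{-1}P(\psi\psi^\top)\Sigma_0^{-\top}.$$

*Moreover, for every $\mathbf c$ we have $\kappa^*\le1/(\bar a+\bar b)$, with strict inequality unless $\mathbf a$ and $\mathbf b$ are proportional.*

The three conditions discussed in the introduction are therefore ordered:

$$\bar a\bar b\ge1/4\quad\Longrightarrow\quad\bar a+\bar b>1/2\quad\Longrightarrow\quad\kappa^*<2.$$

**Example 1 (continuous treatment).** Since $w_0=0$ in (4.1), we have $\kappa\le u_0+\sum_{j\ge1}v_j$. Hence $\kappa^*<2$ whenever $a_0>1/2$ and $\sum_{j\ge1}1/b_j<2$. The indices $a_1,\dots,a_d$, $b_0$ and $\mathbf c$ are unrestricted, so $\bar a+\bar b$ can be arbitrarily close to zero. The same holds with the roles of $\mathbf a$ and $\mathbf b$ exchanged.

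### 4.3 Sharpness

Let $\mathcal T=[0,1]$ or $\{0,1\}$, $L(y,z)=(y-z)^2/2$ and $g(t;\beta)=\beta_0+\beta_1t$. For a binary treatment, $\beta_1^*$ is the average treatment effect. Step 1(c) is now a linear equation, which we solve exactly.

Let $\mathcal P$ be the set of laws with $|Y|\le1$ that satisfy Assumption 2 with $m_0=\mathbb E[Y\mid Z]$ in place of $\mu_0$. Call an estimator *uniformly efficient* if (2.1) holds uniformly over $\mathcal P$. Define $\underline\kappa^*$ by (4.1), with $\kappa$ replaced by

$$\underline\kappa(\mathbf u,\mathbf v,\mathbf w)=\max\big\{|\mathbf u\wedge\mathbf v|,\ \min(|\mathbf u\wedge\mathbf w|,|\mathbf v\wedge\mathbf w|)\big\}.$$

The first term describes confounding on a grid shared by $\mu_0$ and $\pi_0$. The second describes confounding on two different grids linked by the covariate density.

**Theorem 2.** *(i) If $\kappa^*<2$, then $\widehat\beta_{\rm TBW}$ is uniformly efficient.*

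*(ii) If $\underline\kappa^*\ge2$, then no estimator is uniformly efficient. Moreover, for some $c_*>0$ and all large $N$,*

$$\inf_{\widehat\beta_1}\sup_{P\in\mathcal P}P\Big(|\widehat\beta_1-\beta_1^*|\ge c_*N^{-2/(2+\underline\kappa^*)}\Big)\ge\frac14.$$

In particular, no estimator is uniformly $\sqrt N$-consistent when $\underline\kappa^*>2$. Put

$$\kappa_0=\max_{0\le s\le1}\sum_j\min\Big(\frac s{a_j},\frac{1-s}{b_j}\Big),\qquad\rho=\bar a+\bar b+\max_{j\ge1}\,c_j\max\Big(\frac{\bar a}{a_j},\frac{\bar b}{b_j}\Big).$$

**Corollary 1.** *In each of the following cases $\kappa^*=\underline\kappa^*$, so a uniformly efficient estimator exists if and only if $\kappa^*<2$.*

- *(a) $\mathbf c\ge\mathbf a$ or $\mathbf c\ge\mathbf b$. Here $\kappa^*=\kappa_0$.*
- *(b) The ratio $a_j/b_j$ is the same for all $j\ge1$, with $a_0$, $b_0$ and $\mathbf c$ arbitrary. Here $\kappa^*=\kappa_0$.*
- *(c) The treatment is binary, and the covariates form two groups within each of which $(a_j,b_j,c_j)$ is constant.*
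- *(d) The treatment is binary, and $c_j\le\min(\bar a,\bar b)$ for all $j\ge1$. Here $\kappa^*=\max(\kappa_0,1/\rho)$.*

**Example 2 (binary treatment).** Let $d=20$. Let $a_j$ be 6 on the first ten covariates and 1 on the others, let $b_j$ follow the reverse pattern, and let $c_j=c$. Then $\bar a+\bar b=6/35$ and $\kappa_0=5/3$. The second term of $\underline\kappa$ is concave and symmetric in $(s_1,s_2)$, so it is maximized at $s_1=s_2$. Checking its two kinks gives

$$\kappa^*=\max\{5/3,\ 35/(6+3c)\}.$$

Thus uniformly efficient estimation is possible exactly when $c>23/6$.

## 5 Inference

By the proof of Theorem 1, the vectors $\sqrt n(\widehat\beta^{(k)}-\beta^*)$, $k=1,\dots,K$, converge jointly to independent $N(0,V_{\rm eff})$ vectors. Fix $e\in\mathbb R^p$ with $e^\top V_{\rm eff}e>0$, and let $\widehat s$ be the sample standard deviation of the $e^\top\widehat\beta^{(k)}$. By the continuous mapping theorem,

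$$e^\top\widehat\beta_{\rm TBW}\pm t_{K-1,1-\alpha/2}\,\widehat s/\sqrt K$$

has asymptotic coverage $1-\alpha$. This is the group $t$-interval of Ibragimov and Müller (2010), and it requires no estimate of $\psi$ or $\Sigma_0$.

## Appendix

### A Proof of Proposition 1

The three densities are Hölder continuous of order $2/J$, so they vary by $O(\delta^2)$ on a coarse cell. By Bernstein's inequality, the histograms have stochastic error $O\{(B^{d+1}\log N/N)^{1/2}\}=o(\delta)$ with probability tending to one. We condition on $A_0$ and work on this event. Then $q_Z,q_X,q_T$ and $r$ are within $C\delta$ of 1 in supremum norm.

The degrees and the number of levels do not depend on $N$. Hence all projections, and the bracket, are bounded in supremum norm uniformly in $N$. Put $\mathcal L(\mathbf q)=\mathcal A_0\mathcal A^{-1}$. By Neumann series, $\mathcal L$ is analytic and uniformly bounded on a complex supremum-norm ball about $\mathbf 1$ whose radius does not depend on $N$. Equation (3.2) gives

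$$\int W(\mathbf q)\,y=\int\mathcal L(\mathbf q)\,\Pi y\qquad\text{for bounded }y.\tag{A.1}$$

#### A.1 Variance

For a random function $F$, define

$$\sigma(F)^2=N\sup_{\|\phi\|_2\le1}\operatorname{Var}\Big(\int F\phi\Big),\qquad\|F\|_*=\|\mathbb EF\|_\infty+\delta\,\sigma(F).$$

**Lemma 1.** *If $F_1,F_2,F_3$ are independent random elements of $\mathcal V$, then $\|[F_1,F_2,F_3]\|_*\le C\prod_i\|F_i\|_*$.*

*Proof.* The maps $\Pi$ and $\Delta_{\mathbf k}$ are bounded for $\|\cdot\|_*$. It therefore suffices to bound the ordinary product when $F_i\in\mathcal V_{\mathbf k_i}$ and $(\mathbf k_1,\mathbf k_2,\mathbf k_3)$ is admissible. Its mean is $\prod_i\mathbb EF_i$.

Put $U_i=F_i-\mathbb EF_i$. The centered part of $\int\phi F_1F_2F_3$ is the sum, over non-empty $S\subset\{1,2,3\}$, of

$$\int\phi_S\prod_{i\in S}U_i,\qquad\phi_S=\phi\prod_{i\notin S}\mathbb EF_i.$$

Expand $U_i$ in the orthonormal piecewise Legendre basis $\{b_{i,\iota}\}$ of $\mathcal V_{\mathbf k_i}$. The covariance matrix of its coefficients has norm at most $\sigma(F_i)^2/N$. By independence, the variance of the term $S$ is at most

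$$\prod_{i\in S}\frac{\sigma(F_i)^2}N\ \sum_{(\iota_i)}\Big(\int\phi_S\prod_{i\in S}b_{i,\iota_i}\Big)^2.$$

Each basis function is supported on one cell and bounded by $C$ times the inverse square root of its volume. A non-empty intersection of the cells is a cell of level $\bigvee_S\mathbf k_i$, and each such cell arises from boundedly many tuples $(\iota_i)$. Applying the Cauchy–Schwarz inequality on each intersection bounds the last sum by

$$CB^{\sum_S|\mathbf k_i|-|\bigvee_S\mathbf k_i|}\,\|\phi_S\|_2^2\le CB^{(|S|-1)(J-1)}\|\phi_S\|_2^2\le C(N\delta^2)^{|S|-1}\|\phi_S\|_2^2.$$

The first inequality here is admissibility. Thus the term $S$ contributes at most $C\prod_{i\in S}\delta\sigma(F_i)\prod_{i\notin S}\|\mathbb EF_i\|_\infty$ to $\delta\sigma(F_1F_2F_3)$. ∎

Define $\widehat{\mathcal L}$ from $\mathcal L$ as $\widehat W$ is defined from $W$ in (3.3). Then (A.1) also holds for $(\widehat W,\widehat{\mathcal L})$. We have $\mathbb E\widehat{\mathbf q}_i=\Pi\mathbf q$. Since the densities are bounded above and below and $|A_i|\asymp N$, each component of $\widehat{\mathbf q}_i-\mathbf 1$ has $\|\cdot\|_*\le C\delta$.

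Expand the two inverses in $\mathcal L$ as Neumann series. The term of order $i$ in $\widehat{\mathcal L}F$ is then a fixed finite linear combination of nested brackets. In each of them, $F$ and one component of each of $\widehat{\mathbf q}_1-\mathbf 1,\dots,\widehat{\mathbf q}_i-\mathbf 1$ appear exactly once, and all other entries equal 1. If $F$ is independent of the data, the three arguments of every bracket are independent. Repeated use of Lemma 1 gives

$$\|\widehat{\mathcal L}F-F\|_*\le C\delta\|F\|_*.$$

First take $F=\Pi y$ with $y$ non-random. This yields

$$\operatorname{Var}\Big(\int\widehat Wy\Big)\le C\|y\|_\infty^2/N.\tag{A.2}$$

Next take $F$ to be $N^{-1/2}$ times a standard Gaussian vector in $\mathcal V$. Then $\|F\|_*=\delta$, so $\sigma(\widehat{\mathcal L}F-F)\le C\delta$. The variance of $\int(\widehat{\mathcal L}F-F)=\int(\widehat W-1)F$ equals $\mathbb E\|\widehat W-1\|_2^2/N$. Hence $\mathbb E\|\widehat W-1\|_2^2\le C\delta^2$. Since $\widehat\pi=\pi_0r\widehat W$, the first claim of Proposition 1 follows.

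#### A.2 Bias

For a bounded function $\mu$ and functions $r,q,\tau$ near 1, define

$$\mathfrak b(\mu,r,q,\tau)=\int\mathcal L\big(\Pi(rq\tau),\Pi q,\Pi\tau\big)\,\Pi(\mu rq\tau)-\int\mu q\tau.$$

This is linear in $\mu$. It is analytic in $(r,q,\tau)$, and bounded by $C\|\mu\|_\infty$, on a fixed complex ball about $\mathbf 1$. By Cauchy's estimates, its first and second derivatives in $(r,q,\tau)$ are bounded by $C\|\mu\|_\infty$ on a smaller ball.

**Lemma 2.** *Let $\mu\in\mathcal V_{\mathbf k}$, $r\in\mathcal V_{\mathbf l}$ and $q\in\mathcal V_{\mathbf m}$, where all levels are at most $R-2$ and $\kappa(\mathbf k,\mathbf l,\mathbf m)\le J-d-2$. Let $\tau\in\mathcal V_{(J-1-d,1,\dots,1)}$. If $\|\mu\|_\infty\le C$ and $r,q,\tau$ are within $C\delta$ of 1, then $\mathfrak b(\mu,r,q,\tau)=O(1/N)$.*

*Proof.* All remainders below are in supremum norm. Products of at most four of the given functions lie in $\mathcal V$. The level of $\tau$ sums to $J-1$, so $F\star\tau=\Pi(F\tau)$ for every $F\in\mathcal V$. Hence $\tilde r$ is the unique solution of $\tilde r\star q=rq$.

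Likewise let $\tilde\mu$ solve $\tilde\mu\star q=\mu q$, so that $\mathcal A_0\tilde\mu=\mu q\tau$. It suffices to prove

$$[\tilde\mu,\tilde r,q]=\mu rq+O(1/N).\tag{A.3}$$

Indeed, (A.3) gives $\mathcal A\tilde\mu=\mu rq\tau+O(1/N)$, and therefore $\mathcal L(\mu rq\tau)=\mu q\tau+O(1/N)$.

By uniqueness, $\tilde r=r$ if $|\mathbf l\wedge\mathbf m|\le J-1$, and $\tilde\mu=\mu$ if $|\mathbf k\wedge\mathbf m|\le J-1$. There are three cases.

*Case 1: $|\mathbf l\wedge(\mathbf k\vee\mathbf m)|\le J-d-2$.* Then $\tilde r=r$. Put $\mathbf n=\mathbf k\vee\mathbf m$, and write

$$\tilde\mu=\sum_{i\ge0}x_i,\qquad x_0=\mu q,\qquad x_{i+1}=-x_i\star(q-1).$$

For $i\le R$, let $\mathcal U_i$ be the space of piecewise polynomials on the cells of level $\mathbf n$ with degree at most $(i+2)D_{n_j}$ in coordinate $j$. Its $j$-th tensor factor lies between the ranges of $\Pi_{j,n_j}$ and $\Pi_{j,n_j+1}$. So every $\Pi_{j,l}$ preserves $\mathcal U_i$, and by induction $x_i\in\mathcal U_i$.

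Thus $\mu'=\sum_{i\le R}x_i$ lies in $\mathcal V_{\mathbf n+\mathbf 1}$, and $\tilde\mu-\mu'=O(\delta^{R+1})=O(1/N)$. Any non-zero blocks of $\mu',r,q$, with levels $\mathbf k',\mathbf l',\mathbf m'$, satisfy

$$|\mathbf l'\wedge(\mathbf k'\vee\mathbf m')|\le|\mathbf l\wedge\mathbf n|+d+1\le J-1.$$

By (3.1), such a triple is admissible if and only if $|\mathbf k'\wedge\mathbf m'|\le J-1$. The products of blocks of $\mu'$ and $q$ lie in $\mathcal V$. Consequently

$$[\mu',r,q]=\Pi\{r\,(\mu'\star q)\}=\mu rq+O(1/N),$$

which proves (A.3).

*Case 2: $|\mathbf k\wedge(\mathbf l\vee\mathbf m)|\le J-d-2$.* Exchange the roles of $\mu$ and $r$ in Case 1.

*Case 3: neither inequality holds.* The definition of $\kappa$ then gives $|\mathbf k\wedge\mathbf l|\le J-d-2$ and $\chi\le2(J-d-2)$. By (3.1) and its symmetric version, $|\mathbf k\wedge\mathbf m|$ and $|\mathbf l\wedge\mathbf m|$ are below $J-d-2$. So $\tilde\mu=\mu$, $\tilde r=r$, and every triple of non-zero blocks is admissible. Equation (A.3) holds without remainder. ∎

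Now take $\mu=\widehat f_T\widehat f_Xf$, and let $r$ be as in Section 3.2. Then

$$P\{(\widehat\pi-\pi_0)f\}=\int\widehat W\mu q_Z-\int\mu q_Xq_T.$$

By (A.2), the variance is at most $C\|f\|_\infty^2/N$. By independence, $\mathbb E\widehat{\mathcal L}$ is the Taylor polynomial of order $R$ for $\mathcal L(\Pi\mathbf q)$. The mean is therefore $\mathfrak b(\mu,r,q_X,q_T)+O(\delta^{R+1})$.

For $i=0,\dots,J$, let $\mathbf k(i)=\mathbf 1\vee\lceil i/\mathbf a\rceil$, and define $\mathbf l(i)$ and $\mathbf m(i)$ in the same way from $\mathbf b$ and $\mathbf c$. All entries are at most $R/2+1\le R-2$. Put

$$\mu_{(i)}=\Pi_{\mathbf k(i)}\mu,\qquad r_{(i)}=\Pi_{\mathbf l(i)}r,\qquad q_{(i)}=\Pi_{\mathbf m(i)}q_X,\qquad\tau=\Pi_{(J-1-d,1,\dots,1)}q_T.$$

On each coarse cell, $\mu$, $r$ and $q_X$ are bounded in $C^{\mathbf a}$, $C^{\mathbf b}$ and $C^{\mathbf c}$, and $q_T$ is Lipschitz. Taylor's theorem, applied one coordinate at a time, shows that the first three approximations have error $O(B^{-i})$. The last has error $O(B^{-(J-1-d)})$. Hence

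$$\mathfrak b(\mu,r,q_X,q_T)=\mathfrak b(\mu_{(J)},r_{(J)},q_{(J)},\tau)+O(N^{-1/2-1/J}).$$

Write the first term on the right as the sum, over $0\le i_1,i_2,i_3\le J$, of the third mixed backward differences of $\mathfrak b(\mu_{(i_1)},r_{(i_2)},q_{(i_3)},\tau)$. Here the value is taken to be zero when an index equals $-1$.

By linearity in $\mu$ and the derivative bounds, each difference is $O(B^{3-i_1-i_2-i_3})$. This is $O(N^{-1/2-1/J})$ when $i_1+i_2+i_3>J/2+4$.

For the remaining terms, note that $\kappa$ is non-decreasing and homogeneous of degree one, and that it increases by $d+1$ when $\mathbf 1$ is added to all three arguments. So (4.2) gives

$$\kappa\big(\mathbf k(i_1),\mathbf l(i_2),\mathbf m(i_3)\big)\le\kappa^*(i_1+i_2+i_3)+d+1\le J-d-2.$$

By Lemma 2, every value entering such a difference is $O(1/N)$. There are $(J+1)^3$ differences in all, so the mean is $O(N^{-1/2-1/J})$. Chebyshev's inequality completes the proof. All constants depend on the law only through Assumption 2. ∎

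### B Proofs of Proposition 2 and Theorem 1

**The score at $\beta^*$.** Condition on the data outside the fold. A linear change of instruments leaves $\widehat w$ unchanged, so assume $P\xi\xi^\top=I$. Let $\zeta=\sup_z\|\xi(z)\|$, so that $1\le\zeta=o_P(n^{1/6})$. Put

$$\lambda_*=P\{(\pi_0-\widehat\pi)\xi\},\qquad w_*=\widehat\pi+\lambda_*^\top\xi.$$

Both $\|\lambda_*\|$ and $\|w_*-\pi_0\|_{P,2}$ are at most $\|\widehat\pi-\pi_0\|_{P,2}$.

The U-statistic $Q_nf$ has variance at most $CQf^2/n$. Second-moment bounds therefore give

$$\|P_n\xi\xi^\top-I\|=O_P(\zeta^2/\sqrt n),\qquad Q_n\xi-P_n(\widehat\pi\xi)=\lambda_*+O_P(\zeta/\sqrt n).$$

Hence $\|\widehat\lambda-\lambda_*\|=O_P(\zeta^2/\sqrt n)$, and

$$P_n(\widehat w-\pi_0)^2=o_P(1).\tag{B.1}$$

Since $P\{\xi(h-\bar\mu)^\top\}=0$, its empirical version is $O_P(\zeta/\sqrt n)$. Exact balance gives

$$\widehat\Psi(\beta^*)=P_n\{\widehat w(h-\bar\mu)\}+Q_n\bar\mu=P_n\{w_*(h-\bar\mu)\}+Q_n\bar\mu+O_P(\zeta^3/n).$$

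As $Q\mu_0=0$, the mean of the two leading terms is (2.3). Moreover,

$$w_*(h-\bar\mu)-\pi_0(h-\mu_0)=(w_*-\pi_0)(h-\bar\mu)+\pi_0(\mu_0-\bar\mu)$$

tends to zero in $L_2(P)$ by Assumption 3(b), and $\bar\mu-\mu_0$ tends to zero in $L_2(Q)$. Therefore

$$\widehat\Psi(\beta^*)=P_n\{\pi_0(h-\mu_0)\}+Q_n\mu_0+o_P(n^{-1/2})=P_n\psi+o_P(n^{-1/2}),\tag{B.2}$$

where the last step is the Hoeffding projection of $Q_n\mu_0$.

**From the score to the estimator.** We follow the argument of Pakes and Pollard (1989). Write $\widehat\Psi-\Psi=G_1+G_2+G_3$, where

$$\begin{aligned}G_1(\beta)&=(P_n-P)\{\pi_0h(\cdot;\beta)\},\\ G_2(\beta)&=P_n[(\widehat w-\pi_0)\{h(\cdot;\beta)-\mu_0(\cdot;\beta)\}],\\ G_3(\beta)&=P_n\{(\widehat w-\pi_0)\mu_0(\cdot;\beta)\}.\end{aligned}$$

A VC type class with a square-integrable envelope is Donsker (van der Vaart and Wellner, 1996, Theorem 2.5.2). Hence $\sup_\Theta\|G_1\|=o_P(1)$, and $\sqrt nG_1$ is stochastically equicontinuous at $\beta^*$.

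For $G_2$, condition also on the $Z_i$ in the fold. The weights are then fixed, and the summands are independent and centered. Apply symmetrization and Dudley's entropy bound, using the covering condition for the discrete measure with masses proportional to $(\widehat w-\pi_0)^2(Z_i)$. The conditional mean of $\sup_\Theta\|G_2\|$ is then at most

$$Cn^{-1/2}\big[P_n\{(\widehat w-\pi_0)^2\,\mathbb E(H^2\mid Z)\}\big]^{1/2}=o_P(n^{-1/2}).$$

Finally, (B.1) and the Cauchy–Schwarz inequality give $\sup_\Theta\|G_3\|=o_P(1)$. They also give $\|G_3(\beta)-G_3(\beta^*)\|\le o_P(1)\|\beta-\beta^*\|$ uniformly near $\beta^*$.

It follows from Assumption 3(a) that $\widehat\beta^{(k)}$ is consistent. For every sequence $\beta_n\to\beta^*$ in probability, it also follows that

$$\widehat\Psi(\beta_n)=\widehat\Psi(\beta^*)+\Sigma_0(\beta_n-\beta^*)+o_P(n^{-1/2}+\|\beta_n-\beta^*\|).$$

Taking $\beta_n=\beta^*-\Sigma_0^{-1}\widehat\Psi(\beta^*)$ shows that $\inf_\Theta\|\widehat\Psi\|=o_P(n^{-1/2})$. Taking $\beta_n=\widehat\beta^{(k)}$ and using (B.2) proves Proposition 2. ∎

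**Proof of Theorem 1.** For the coarse-cell indicators, $\zeta^2\le CB^{d+1}=o(N^{1/3})$. The projection $\bar\mu$ is the cellwise mean of $\mu_0$, so $\|\mu_0-\bar\mu\|_\infty\to0$. Proposition 1, applied to the components of $\mu_0-\bar\mu$, verifies the remaining conditions of Proposition 2. Averaging over the folds gives (2.1), and the central limit theorem gives the limit law.

For the last claim, let $\mathbf u=s_1/\mathbf a$, $\mathbf v=s_2/\mathbf b$ and $\mathbf w=s_3/\mathbf c$ attain the maximum in (4.1). Then

$$\kappa^*\le\min(|\mathbf u|,|\mathbf v|)=\min(s_1/\bar a,\,s_2/\bar b)\le1/(\bar a+\bar b).$$

Equality throughout forces $s_3=0$ and $|\mathbf u\wedge\mathbf v|=|\mathbf u|=|\mathbf v|$. Hence $\mathbf u=\mathbf v$, and $\mathbf a$ and $\mathbf b$ are proportional. ∎

### C Proof of Theorem 2

**Part (i).** Let $v(t)=(1,t)^\top$. Then $\mu_0=v(v^\top\beta^*-m_0)$ is bounded in $C^{\mathbf a}$, and $h$ and $\Sigma_0^{-1}$ are bounded, uniformly over $\mathcal P$. The moment bounds behind (B.1) and (B.2) are therefore uniform. The claim follows from

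$$\widehat\beta^{(k)}-\beta^*=-\{P_n(\widehat wvv^\top)\}^{-1}\widehat\Psi(\beta^*),$$

because $P_n(\widehat wvv^\top)\to\Sigma_0$ uniformly in probability by (B.1).

**Part (ii).** We construct two mixtures of laws in $\mathcal P$ that have different slopes but cannot be told apart.

*Step 1: grids.* By homogeneity, there are $s_1,s_2,s_3\ge0$ with sum $1/\underline\kappa^*$, and vectors $\mathbf u\le s_1/\mathbf a$ and $\mathbf v\le s_2/\mathbf b$ with $|\mathbf u|,|\mathbf v|\ge1$, such that one of the following holds:

- (I) $\mathbf u=\mathbf v$ and $s_3=0$;
- (II) $\mathbf u\vee\mathbf v\le s_3/\mathbf c$, and hence $u_0=v_0=0$.

Let $G=C_0N^{2\underline\kappa^*/(2+\underline\kappa^*)}\ge C_0N$ and $\varepsilon_i=\eta G^{-s_i}$, with $C_0$ large and $\eta$ small. Constants $C$ below depend on neither. Put $\varepsilon=\varepsilon_1\varepsilon_2$ in case (I) and $\varepsilon=\varepsilon_1\varepsilon_2\varepsilon_3$ in case (II). Each factor tends to zero, and $\varepsilon\asymp N^{-2/(2+\underline\kappa^*)}$.

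Choose an even smooth function $\varphi$, supported in $[-1,1]$, with $\sum_{i\in\mathbb Z}\varphi(\cdot-i)^2=1$. With $n_j=\lceil G^{u_j}\rceil$, let

$$S_1(z)=\sum_\iota\omega_\iota\prod_j\varphi\{8n_j(z_j-\tfrac12)-\iota_j\},$$

where $\iota$ runs over integer vectors and coordinate 0 is omitted if $u_0=0$. The $\omega_\iota$ are fair signs. They are independent except for the ties that make $S_1$ invariant under $t\mapsto1-t$ and make it change sign under $x_1\mapsto x_1+\frac12$.

In case (I), set $S_2=S_1$. In case (II), build an independent $S_2$ in the same way from $\mathbf v$, except that it changes sign under $x_1\mapsto x_1+\frac14$. Distinct tied bumps do not overlap. Hence $\mathbb E_\omega S_i(z)=0$ and $\mathbb E_\omega S_i(z)^2=1$ for every $z$.

*Step 2: laws.* Let $\vartheta(t)=2t-1$. Set $f_X=1$ in case (I) and $f_X=1+\varepsilon_3S_1S_2$ in case (II). For $Y\in\{-1,1\}$, consider the following densities with respect to the uniform law:

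$$\ell^\pm=f_X\,(1+\varepsilon_2\vartheta S_2)\,\{1\pm y(\varepsilon_1S_1-\varepsilon\vartheta)\}.$$

The symmetries give $\int f_X=1$, $\int\vartheta S_2\,dt=0$ and $\int S_2f_X\,dx=0$. So the covariate density is $f_X$, and

$$f_T=1,\qquad\pi_0=(1+\varepsilon_2\vartheta S_2)^{-1},\qquad m_0=\pm(\varepsilon_1S_1-\varepsilon\vartheta).$$

By scaling, $m_0$, $\pi_0-1$ and $f_X-1$ have norms at most $C\eta$ in $C^{\mathbf a}$, $C^{\mathbf b}$ and $C^{\mathbf c}$. All these laws therefore lie in $\mathcal P$ when $\eta$ is small.

Since $\int S_1f_X\,dx$ does not depend on $t$, the slope is $\beta_1^*=\mp2\varepsilon$. The first two moments of $S_1$ and $S_2$ give

$$\mathbb E_\omega\ell^\pm=1.\tag{C.1}$$

*Step 3: distance between the mixtures.* Consider the orbit of $Z$ under $t\mapsto1-t$ and $x_1\mapsto x_1+\frac12\pmod1$. The density of $Z$ averages to one on every orbit. So the orbits have the same distribution under all our laws, and we condition on them.

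An orbit determines which of the independent signs enter the likelihood of an observation. Join two observations if they share a sign. Given one observation, another is joined to it with probability at most $C/G$. The mixture likelihoods factorize over the connected components of this graph.

For a component of size $i$, the factor $F^\pm=\mathbb E_\omega\prod\ell^\pm$ is a polynomial in the amplitudes $\varepsilon_j$, whose coefficients have total absolute value at most $C^i$. Passing from $F^+$ to $F^-$ changes the sign of $\varepsilon_1$.

In case (I), reversing all signs shows that $F^+$ is unchanged when $\varepsilon_1$ and $\varepsilon_2$ both change sign. In case (II), reversing the signs of $S_1$, or those of $S_2$, gives the same invariance for $(\varepsilon_1,\varepsilon_3)$ and for $(\varepsilon_2,\varepsilon_3)$. In either case, every monomial that is odd in $\varepsilon_1$ is divisible by $\varepsilon$. Thus $|F^+-F^-|\le C^i\varepsilon$.

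We also have $F^-\ge2^{-i}$. Bounding the Kullback–Leibler divergence by the chi-squared divergence shows that the component contributes at most $C^i\varepsilon^2$. By (C.1), it contributes nothing if $i=1$.

By Cayley's formula for the number of spanning trees, the expected number of components of size $i$ is at most $\binom Nii^{i-2}(C/G)^{i-1}$. For large $C_0$, the Kullback–Leibler divergence between the two mixtures is therefore at most

$$\varepsilon^2N\sum_{i\ge2}C^i(N/G)^{i-1}\le C\varepsilon^2N^2/G\le C\eta^4.$$

For small $\eta$, Pinsker's inequality bounds the total variation distance by $1/2$. Every estimator of the slope thus errs by at least $2\varepsilon$ with probability at least $1/4$ under one of the mixtures. This proves the stated lower bound.

*Step 4: failure of efficiency, including the boundary.* Let $\phi_P$ be the efficient influence function of the slope. Over the constructed laws, $\pi_0\to1$, $m_0\to0$ and $\beta^*\to0$ uniformly. So $\phi_P$ converges uniformly to

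$$\phi_0=(T-\tfrac12)Y/\operatorname{Var}(T).$$

Since $P\phi_P=0$, a uniformly efficient estimator would satisfy

$$\widehat\beta_1-\frac1N\sum_i\phi_0(Y_i,T_i)=\beta_1^*-P\phi_0+o_P(N^{-1/2}).$$

By (C.1), $P\phi_0=\int\phi_0(\ell^\pm-1)$ has mean zero over the signs. Its variance is at most $C\sup_\omega\|\ell^\pm-1\|_\infty^2/G=o(1/N)$, because the integrand is independent at points that share no sign. The left side would therefore estimate $\beta_1^*$ with error $o_P(N^{-1/2})$ under both mixtures. This contradicts Step 3, since $\varepsilon$ is at least of order $N^{-1/2}$. ∎

### D Proof of Corollary 1

By (3.1), $\chi\ge|\mathbf u\wedge\mathbf w|+|\mathbf v\wedge\mathbf w|$. Hence $\underline\kappa\le\kappa$, and $\kappa_0\le\underline\kappa^*\le\kappa^*$. For the reverse inequalities, let $\mathbf u=s_1/\mathbf a$, $\mathbf v=s_2/\mathbf b$ and $\mathbf w=s_3/\mathbf c$.

(a) If $\mathbf c\ge\mathbf b$, then $\mathbf v\vee\mathbf w\le(s_2+s_3)/\mathbf b$. So $|\mathbf u\wedge(\mathbf v\vee\mathbf w)|\le\kappa_0$. The other case is symmetric.

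(b) The covariate parts of $\mathbf u$ and $\mathbf v$ are ordered, say $u_j\le v_j$ for all $j\ge1$. Since $w_0=0$, we have $\mathbf u\wedge(\mathbf v\vee\mathbf w)=\mathbf u\wedge\mathbf v$. Thus $\kappa\le\kappa_0$.

(c) If $\mathbf u$ and $\mathbf v$ are ordered, argue as in (b). Otherwise, indexing the entries by group, we may assume $u_1>v_1$ and $u_2<v_2$. If $w_1\le v_1$ or $w_2\le u_2$, one of the first two terms of $\kappa$ equals $|\mathbf u\wedge\mathbf v|$. If neither holds, these two terms equal $|\mathbf u\wedge\mathbf w|$ and $|\mathbf v\wedge\mathbf w|$. In every case $\kappa\le\underline\kappa$.

(d) The choice $(s_1,s_2,s_3)=(\bar a,\bar b,\rho-\bar a-\bar b)$ gives $|\mathbf u|=|\mathbf v|=1$ and $\mathbf w\ge\mathbf u\vee\mathbf v$. By homogeneity, $\underline\kappa^*\ge1/\rho$.

Conversely, suppose $\kappa^*>\kappa_0$. Rescale a maximizer so that $\kappa=1$ and $\sum_is_i=1/\kappa^*$. Then $|\mathbf u\wedge\mathbf v|<1$, so $\chi\ge2$. Also $|\mathbf u|=1+\theta_1$ and $|\mathbf v|=1+\theta_2$ for some $\theta_1,\theta_2\ge0$. The identity

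$$\chi=|\mathbf u|+|\mathbf v|-\sum_j\{\max(u_j,v_j)-w_j\}_+$$

gives $w_j\ge\max(\bar a/a_j,\bar b/b_j)-\theta_1-\theta_2$ for every $j\ge1$. Take $j$ attaining the maximum in $\rho$, and use $s_1=\bar a(1+\theta_1)$, $s_2=\bar b(1+\theta_2)$ and $s_3=c_jw_j$. This gives

$$1/\kappa^*\ge\rho+\theta_1(\bar a-c_j)+\theta_2(\bar b-c_j)\ge\rho.\qquad∎$$
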